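# Stabilization of Vector LTI Systems over Gaussian Channels with a Hard Power Constraint: Exact Conditions up to the Third Moment and Their Failure Beyond

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the stabilization of vector LTI systems over a Gaussian channel with i.i.d. packet dropouts and noiseless feedback, when the power constraint must hold on almost every sample path. In every time window, the energy of the symbols that are not dropped may exceed $P$ per symbol only by a finite reserve, which the designer chooses. For every dimension and every $P$, explicit necessary and sufficient conditions are obtained for exponential stabilization of the $p$-th moment, $1\le p\le 3$, and in particular of the mean square. There is one inequality for each number $k$ of dominant modes. Without dropouts, it compares the sum of their log moduli with the Rényi capacity of order $k/(k+p)$. The order three is sharp. For every $p>3$, without dropouts and for all small enough $P$, there is a single-input system that satisfies all the inequalities but whose $p$-th moment cannot be kept bounded.

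## I. Introduction

A basic result of networked control states that a linear system can be mean square stabilized over an AWGN channel when the sum of the log moduli of its unstable eigenvalues is below the Shannon capacity, and not when it is above [1], [2]. If the channel quality is random, each group of modes imposes its own requirement [3], [4]. For a channel with signal-to-noise ratio $P$ and drop probability $\epsilon$, Xu, Mo and Xie [5] study requirements of the form

$$\sum_{i=1}^k\ln|\lambda_i|<-\frac k2\ln\Big(\epsilon+(1-\epsilon)(1+P)^{-1/k}\Big),\tag{1}$$

where $|\lambda_1|\ge|\lambda_2|\ge\cdots$. They design schedulers that attain (1) for two-dimensional systems and for modes of equal magnitude.

The Gaussian results above constrain the expected power. Their encoders send a scaled estimation error, so a long run of unfavorable noise is paid for by an arbitrarily large excess of energy. A transmitter with a finite battery cannot do this. Such runs are exponentially rare, but the state grows exponentially while they last, so they cannot be ignored in a moment criterion.

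This paper imposes a hard constraint, of the token bucket type studied in [6], on the symbols that are not dropped. We show that, with noiseless feedback and in every dimension, exponential mean square stabilization is possible if and only if

$$\sum_{i=1}^k\ln|\lambda_i|<-\frac k2\ln\Big(\epsilon+(1-\epsilon)e^{-E_0(2/k)}\Big)\quad\text{for all }k,\tag{2}$$

where $E_0$ is Gallager's function for the Gaussian channel. The corresponding conditions are exact for every moment of order $1\le p\le3$. For each $p>3$ they are insufficient for some systems, because of a second limitation: a transmitter that is busy serving many slow modes cannot fully protect a fast one.

The closest earlier work concerns anytime reliability. Sahai and Mitter [7] reduce moment stabilization to a coding problem, which for vector systems involves several streams with different reliability requirements. Sahai [8] proves the uncertainty-focusing bound for one stream. He attains it by variable-length list decoding when a noiseless side link carries the flow control messages. Without that link, his scheme reserves a fixed share of the channel for flow control and falls short of the bound [9]. For block codes with feedback and limited energy, the sphere-packing exponent is attainable [10]. That result concerns one message and one deadline, whereas stabilization needs reliable estimates of all modes at all times.

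We use the list decoding and re-parsing structure of [8], [9], and the Cantor set representation of [7]. The main new component is a flow control code that takes energy from the data only when it needs it. It refines an estimate through feedback, as in [11], but with a nonlinear rule that satisfies a dissipation inequality on every sample path. It supports every reliability exponent below $3P/8$ with an arbitrarily small loss in the data exponents. A new converse shows that the constant $3/8$ cannot be increased.

Section II formulates the problem and gives the necessary conditions. Section III presents the scheme and the characterization. Section IV proves that the order three is sharp and gives examples. Section V concludes the paper.

## II. Problem Formulation and Preliminaries

Consider the system

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_t\in\mathbb R^N,\tag{3}$$

with $(A,B)$ stabilizable. As in [5], we assume that $A$ has no eigenvalue inside the unit circle. All its eigenvalues are listed with multiplicity, so that $|\lambda_1|\ge\dots\ge|\lambda_N|\ge1$. The initial state is Gaussian with zero mean and positive definite covariance. Unless stated otherwise, $w_t=0$. When disturbances are present, they are independent over time and $\sup_t\mathbb E\|w_t\|^q<\infty$ for every $q>0$.

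The channel is

$$r_t=\gamma_ts_t+n_t,\tag{4}$$

where the $\gamma_t\in\{0,1\}$ are i.i.d. with $\Pr(\gamma_t=0)=\epsilon\in[0,1)$, and the $n_t$ are i.i.d. standard Gaussian. The initial state, disturbances, drops and noises are mutually independent. The controller chooses $u_t$ as a measurable function of $(r_l,\gamma_l)_{l\le t}$. The encoder chooses $s_t$ as a measurable function of $(x_l)_{l\le t}$ and $(r_l,\gamma_l)_{l<t}$.

Fix $P>0$. An encoder/controller pair is *admissible* if there is a constant $\beta<\infty$ such that, almost surely,

$$\sum_{t=t'}^{t''}\gamma_t\,(s_t^2-P)\le\beta\qquad\text{for all }t'\le t''.\tag{5}$$

For $\epsilon=0$, this describes a battery of size $\beta$ that is recharged by $P$ in each slot. For $\epsilon>0$, dropped slots are neither charged nor credited.

Let $p\ge1$. The system is *$p$-stabilizable* if some admissible pair makes $\mathbb E\|x_t\|^p$ converge to zero exponentially.

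For $\rho>0$ and $\omega\ge0$, define

$$E_0(\rho)=\frac12\min_{\tau>0}\Big[\frac{\rho P}{\tau+\rho}+(1+\rho)\ln\frac{\tau+\rho}{1+\rho}-\ln\tau\Big],\qquad \Lambda(\omega)=-\ln\big(\epsilon+(1-\epsilon)e^{-\omega}\big).\tag{6}$$

The minimizer is the positive root of

$$(\tau-1)(\tau+\rho)=P\tau.\tag{7}$$

The function $E_0$ is Gallager's function [12], and $E_0(\rho)/\rho$ is the power constrained Rényi, or Augustin, capacity of order $1/(1+\rho)$ [13]. The function $\Lambda$ is continuous and increasing, and $\Lambda(\omega)=\omega$ when $\epsilon=0$.

The next two lemmas are proved in the Appendix. Throughout, $C$ denotes a finite constant that may change from line to line.

**Lemma 1.** The ratio $E_0(\rho)/\rho$ is nonincreasing and tends to $\frac12\ln(1+P)$ as $\rho\to0$. Moreover,

$$\frac{\rho P}{2(1+\rho+P)}\le E_0(\rho)\le\frac{\rho P}{2(1+\rho)}.\tag{8}$$

**Lemma 2.** If the system is $p$-stabilizable, then

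$$\sum_{i=1}^k\ln|\lambda_i|<\frac kp\,\Lambda\big(E_0(p/k)\big),\qquad k=1,\dots,N.\tag{9}$$

If an admissible pair merely keeps $\mathbb E\|x_t\|^p$ bounded, then (9) holds with $\le$ in place of $<$.

## III. Adaptive Power Sharing Scheme for $N$-dimensional Systems

The scheme has two parts. The encoder and decoder turn the channel into a link that carries packets of random duration. The scheduler decides which modes each packet describes.

### A. Encoder and Decoder Design

The encoder sends $s_0=0$. Both ends then know the continuous random variable $r_0=n_0$, and they use it only to generate an infinite sequence of independent random codebooks. From time 1 on, each symbol is repeated until it is *delivered*, that is, until $\gamma_t=1$. Outputs of dropped slots are discarded.

**Packets and markers.** Let $L=\lceil p\rceil$. A packet carries one of $M\ge L$ messages and is sent in *cells* of $m$ data symbols. Each cell has a fresh codebook of $M$ independent words. Each word $\mathbf c$ has the law $\mathcal N(0,PI_m)$ conditioned on

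$$mP-\sqrt m\le|\mathbf c|^2\le mP.\tag{10}$$

After each cell, the encoder ranks the messages by their likelihood given all data outputs of the current packet, breaking ties by index. It then generates a *marker*. If the true message is among the first $L$, the marker is its rank and the packet ends. Otherwise the marker is $0$ and another cell follows.

The following form of Gallager's list decoding bound is proved in the Appendix.

**Lemma 3.** Let $0<\rho\le L$ and $0<\omega<E_0(\rho)$. For all large enough $m$, every $M\ge L$ and every message, the number $K$ of cells in a packet satisfies $\mathbb E\,e^{\omega Km}\le2e^{\omega m}M^\rho$.

**Transmission of the markers.** Delivered symbols are grouped into *frames* of $\ell+2$ symbols, numbered $j=0,1,\dots$. Fix a small $h>0$, and take $m\ge\ell$ so large that

$$G:=\exp\big(hm/(4\ell)\big)\ge2L+1 .$$

A marker sequence $\kappa\in\{0,\dots,L\}^{\mathbb N}$ is represented by the number

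$$\theta(\kappa)=\frac{h^2}{L}\sum_{c\ge1}\kappa_cG^{-c}.$$

If two sequences differ within their first $c$ entries, their numbers differ by at least $h^2G^{-c}/(2L)$.

Let $D_j$ be the number of data symbols sent before frame $j$. Let $\theta_j$ represent the markers generated before frame $j$, padded with zeros. The decoder keeps an estimate $\hat\theta_j$ and a step size $\sigma_j$, with $\hat\theta_0=0$ and $\sigma_0=1/\sqrt3$. Through the feedback link, the encoder knows

$$\xi_j=G^{D_j/m}(\theta_j-\hat\theta_j),\qquad \Delta_j=G^{D_j/m}\sigma_j .$$

Omitting the index $j$, put

$$S=1+\xi^2+\Delta^2,\quad X=\frac{4\xi^2}{S},\quad Y=\frac{4\Delta^2}{S},\quad Z=X+Y,\quad g=\Big(\frac{2\sqrt3\,\xi\Delta}{S},\;Y-1\Big),$$

and define

$$v=\begin{cases}g/|g|,&Z\ge4/3,\\[2pt] g/(1-YZ/4),&Z<4/3.\end{cases}\tag{11}$$

Note that $Y>0$ and $Z<4$, and that $g=0$ only if $Z=1$.

> **Algorithm 1: Adaptive power sharing in frame $j$**
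>
> - The encoder computes $v_j$ from (11) and sets $d_j=\lfloor\ell(1-|v_j|^2)\rfloor$.
> - It sends the next $d_j$ data symbols, then $\ell-d_j$ zeros, then the two coordinates of $\sqrt{\ell P}\,v_j$. Cells and packets run across frame boundaries.
> - The last two outputs are divided by $\sqrt{\ell P}$ and projected onto the closed unit disk. Call the result $z=(z_1,z_2)$.
> - With $\varphi(z)=|z|^2+2z_2+\frac14$, both ends set
> $$\hat\theta_{j+1}=\hat\theta_j+\sqrt3\,h\,\sigma_jz_1,\qquad\sigma_{j+1}=\sigma_je^{-h\varphi(z)}.$$

**Remark 1.** When the decoder tracks well, $v$ is near zero and almost all energy goes to data. Since $\varphi(0)=1/4$, silence makes the decoder shrink its step size at the rate at which markers are produced. When its error is much larger than its step size, $v$ is near $(0,-1)$. The encoder then suspends the data and uses its full power to make the decoder zoom out.

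Let $\tilde n_j\in\mathbb R^2$ be the noise on the last two symbols of frame $j$, and define the storage function

$$U_j=2\ln(1+\xi_j^2+\Delta_j^2)-\ln\Delta_j .$$

**Lemma 4.** We have $|v_j|\le1$. There is an absolute constant $C_0$ such that, for all small enough $h$ and on every sample path,

$$U_{j+1}-U_j\le h\Big[\frac{|\tilde n_j|^2}{\ell P}-\frac34\Big(1-\frac{d_j}{\ell}\Big)+C_0\Big(h+\frac1\ell\Big)\Big].\tag{12}$$

Moreover, $U_j\ge\max\{0,3\ln|\xi_j|\}$, and $U_j\le\ln(7\sqrt\ell)$ whenever $d_j\ge1$.

*Proof.* We first show that $|v|\le1$ and

$$\Phi:=|v-g|^2+\frac Y4\big(X-|v|^2Z\big)\le0.\tag{13}$$

Since $|g|^2=(Y-1)^2+\frac34XY$, we have

$$|g|^2-\Big(1-\frac Y2\Big)^2=\frac{3Y}4\Big(Z-\frac43\Big),\qquad |g|^2-\Big(1+\frac Y2\Big)^2=\frac{3Y}4(Z-4).$$

If $Z\ge4/3$, these identities give $\big||g|-1\big|\le Y/2$. Hence $\Phi=(1-|g|)^2-Y^2/4\le0$.

If $Z<4/3$, put $a=1-YZ/4$. The first identity gives $|g|<1-Y/2<a$, so $|v|<1$. Substituting $v=g/a$ yields

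$$a\Phi=\frac Y4\big(aX-|g|^2Z\big)=-\frac{Y^2}{4}(Z-1)^2\le0 .$$

This proves (13).

Now put

$$\Psi=-2g_1z_1-g_2\varphi(z)+\tfrac14(1-|v|^2)(Z-1).$$

Expanding, and then maximizing over $z\in\mathbb R^2$, we obtain

$$\Psi+\tfrac34|v|^2-|z-v|^2=-Y|z|^2+2\langle v-g,z\rangle+\tfrac14\big(X-|v|^2Z\big)\le\frac{\Phi}{Y}\le0.\tag{14}$$

At most one marker is generated in a frame, and it changes $\xi_{j+1}$ by at most $h^2e^{h/4}$. Therefore

$$\xi_{j+1}=e^{hd_j/(4\ell)}\big(\xi_j-\sqrt3\,h\Delta_jz_1\big)+O(h^2),\qquad\Delta_{j+1}=\Delta_j\,e^{hd_j/(4\ell)-h\varphi(z)} .$$

We have $|z|\le1$, and each of $|\xi|,\Delta,\xi^2,\Delta^2,|\xi|\Delta$ is at most $S$. It follows, with absolute constants in the error terms, that

$$2\ln\frac{S_{j+1}}{S_j}=h\Big[\frac{d_j}{4\ell}Z-2g_1z_1-Y\varphi(z)\Big]+O(h^2).$$

Subtract $\ln(\Delta_{j+1}/\Delta_j)$ and use $d_j/\ell=1-|v|^2+O(1/\ell)$. This gives

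$$U_{j+1}-U_j=h\Psi+O(h^2+h/\ell).$$

Projection onto the unit disk does not increase the distance to $v$, so $|z-v|^2\le|\tilde n_j|^2/(\ell P)$. Now (12) follows from (14).

The lower bound on $U_j$ follows from $S^2/\Delta\ge S^{3/2}\ge\max\{1,|\xi|^3\}$.

Finally, let $d_j\ge1$. Then $|v|<1$, so $Z<4/3$ and $S<3/2$. Also $|v|\ge|g|\ge1-Y$, so

$$1/\ell\le1-|v|^2\le2Y\le8\Delta^2 .$$

Hence $S^2/\Delta\le\frac94\sqrt{8\ell}\le7\sqrt\ell$. ∎

**Admissibility.** The last two symbols of frame $j$ have energy at most $P(\ell-d_j)$. By (10), any $D$ consecutive data symbols have energy at most $P(D+2m)$. Covering a window by whole frames shows that (5) holds with $\beta=2P(m+\ell+2)$.

**Decoding.** Let $t_i$ be the slot in which the first symbol of packet $i$ is first attempted. Since $v_0=0$, we have $t_1=1$. The message of packet $i$ is chosen at time $t_i$.

At a time $t$ in frame $j$, the decoder finds the sequence $\hat\kappa$ for which $\theta(\hat\kappa)$ is nearest to $\hat\theta_j$, taking the smaller number in a tie. It then replays Algorithm 1 on the outputs received before $t$, using $\hat\kappa$ in place of the true markers. The replay determines the data positions of every frame, the cells and the packets. For each completed packet, the last marker selects a message from the likelihood ranking. The result is a list of messages with start times in $[1,t]$, at least $m$ slots apart.

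We call packet $i$ *settled* at time $t$ if all of the following hold:

- $t_{i+1}\le t$;
- the list begins with the first $i$ true messages and start times;
- all other entries of the list start at or after $t_{i+1}$.

Each $d_j$ depends only on earlier markers and outputs. By induction, the replay agrees with the true run until it uses a wrong marker. Packet $i$ is therefore settled whenever $t_{i+1}\le t$ and $\hat\kappa$ is correct through the last marker of that packet.

Let $\mathcal H_i$ be generated by $x_0$, all disturbances, the drops and noises in slots $1,\dots,t_i-1$, and the codebooks of earlier packets. The $i$-th message may be any $\mathcal H_i$-measurable choice available to the encoder.

**Lemma 5.** Consider finitely many pairs $(\rho,\zeta)$ with $0<\rho\le p$ and

$$0<\zeta<\Lambda\big(\min\{E_0(\rho),3P/8\}\big).$$

There are $h$ and $\ell$ such that, for every large enough $m$, each pair satisfies

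$$\Pr\big(\text{packet }i\text{ is not settled at }t_i+\delta\ \big|\ \mathcal H_i\big)\le CM^\rho e^{-\zeta\delta}\tag{15}$$

for all integers $i\ge1$ and $\delta\ge0$. The constant $C$ does not depend on $M$, $i$, $\delta$ or the rule that chooses the messages.

*Proof.* Suppose that packet $i$ starts in frame $j$, has $K$ cells, and ends with marker number $c$. Then $cm\le D_j+\ell+Km$. Also $d_j\ge1$, so $U_j\le\ln(7\sqrt\ell)$. Let $f$ be the number of frames completed in slots $t_i,\dots,t_i+\delta-1$, and put $D=D_{j+f}-D_j$.

We claim that if the packet is not settled at $t_i+\delta$, then

$$U_{j+f}\ge\frac{3h}{4\ell}(D-\ell-Km)+3\ln\frac{h^2}{4L}.\tag{16}$$

If $D\le\ell+Km$, the right side is negative and (16) holds. Otherwise packet $i+1$ has started and $\theta_{j+f}$ contains the first $c$ markers. One of them must be decoded wrongly, so $|\hat\theta_{j+f}-\theta_{j+f}|\ge h^2G^{-c}/(4L)$. Then (16) follows from $U_{j+f}\ge3\ln|\xi_{j+f}|$.

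Sum (12) over the $f$ frames, multiply by $\ell P/(2h)$, and use (16). The terms in $D$ cancel, and we obtain

$$\frac12\sum_{l=j}^{j+f-1}|\tilde n_l|^2+\frac{3P}{8}Km\ \ge\ \frac{3P}{8}(1-\eta')\,\ell f-C_1 .\tag{17}$$

Here $\eta'=\frac43C_0(h+1/\ell)$, and $C_1\ge0$ depends only on $h,\ell,L,P$.

The role of each slot is determined without reference to its own noise. We may therefore draw the noises of delivered data symbols and the vectors $\tilde n_l$ from separate i.i.d. sequences. Given $\mathcal H_i$, the variable $K$, the sequence $(\tilde n_l)_{l\ge j}$ and the drops from $t_i$ onward are then independent. These drops determine $f$.

Choose $0<\omega<\omega'<\min\{E_0(\rho),3P/8\}$ with $\Lambda(\omega)\ge\zeta$, and put $\vartheta=8\omega'/(3P)<1$. We have $\mathbb E\,e^{\vartheta|\tilde n_l|^2/2}=(1-\vartheta)^{-1}$. By Markov's inequality and Lemma 3, the probability of (17) given the drops is at most

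$$2e^{C_1+\omega'm}M^\rho\Big[(1-\vartheta)^{-1}e^{-\omega'(1-\eta')\ell}\Big]^f .$$

Take $h$ small and $\ell$ large, so that for every pair the bracket is at most $e^{-\omega(\ell+2)}$.

If $\bar\gamma$ symbols are delivered in the $\delta$ slots, then $f\ge\bar\gamma/(\ell+2)-1$. Since $\mathbb E\,e^{-\omega\bar\gamma}=e^{-\Lambda(\omega)\delta}$, (15) follows. By induction on $i$, it also shows that every $t_i$ is finite almost surely. ∎

### B. Scheduler Design

Put $A$ in real Jordan form $\mathrm{diag}(A_1,\dots,A_J)$, where $A_b$ has dimension $\mu_b$. Choose $a_b>0$ slightly larger than the logarithm of the spectral radius of $A_b$, and choose a norm on each block with $\|A_b\|<e^{a_b}$. In the rest of this section, the norm on $\mathbb R^N$ is the largest of the block norms.

The encoder can recompute the past controls. It therefore knows

$$y_t=x_t-\sum_{l<t}A^{t-1-l}Bu_l,$$

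which satisfies $y_{t+1}=Ay_t+w_t$ and does not depend on the controls.

The scheduler keeps a center $\bar y_b$ and a radius $R_b$ for each block. At time 1 they equal $0$ and $R_0\ge1$. From each slot to the next they evolve by

$$\bar y_b\leftarrow A_b\bar y_b,\qquad R_b\leftarrow e^{a_b}R_b.\tag{18}$$

Let $Q\ge L$ be an integer. For each block, fix $3^NQ$ points of its unit ball, with repetitions allowed, such that the balls of radius $Q^{-1/\mu_b}$ around them cover the unit ball. The usual volume bound on covering numbers shows that this is possible.

> **Algorithm 2: Largest radius first, executed at each $t_i$**
>
> - If $\|y_b-\bar y_b\|>R_b$ for some $b$, send the message "zoom out" and double all radii.
> - Otherwise, choose a block $b$ with the largest radius, and a covering point $o$ within $Q^{-1/\mu_b}$ of $(y_b-\bar y_b)/R_b$. Send $(b,o)$ and set
> $$\bar y_b\leftarrow\bar y_b+R_b\,o,\qquad R_b\leftarrow\max\{R_0,\;Q^{-1/\mu_b}R_b\}.$$

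There are $M=1+J3^NQ$ messages. Zooming goes back to [14]. Serving the largest radius is analogous to the largest-delay-first rule of queueing theory [15].

At time $t$, the controller runs (18) from time 1 and applies the updates named in its decoded list at their decoded start times. Let $\hat y_t$ be the resulting center, with $\hat y_0=0$. Choose $F$ such that $A+BF$ is stable. The control is

$$u_t=F\Big(\hat y_t+\sum_{l<t}A^{t-1-l}Bu_l\Big).\tag{19}$$

### C. Stability Results

**Theorem 1.** Consider the system (3) over the channel (4) under the constraint (5).

(a) For $1\le p\le3$, the system is $p$-stabilizable if and only if (9) holds.

(b) For any $p\ge1$, the system is $p$-stabilizable if (9) holds and

$$p\ln|\lambda_1|<\Lambda(3P/8).\tag{20}$$

(c) Suppose that (9) holds, and also (20) if $p>3$. In the presence of disturbances as in Section II, some admissible pair achieves $\sup_t\mathbb E\|x_t\|^p<\infty$.

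*Proof.* For $p\le3$, (8) gives $E_0(p)\le3P/8$. The case $k=1$ of (9) then implies (20), so (a) follows from (b) and Lemma 2.

Part (b) follows from (c), applied with zero disturbance to the scaled state $e^{\eta t}x_t$ for a small $\eta>0$. Indeed, the pair $(e^\eta A,e^\eta B)$ is stabilizable and still satisfies the strict inequalities. It remains to prove (c).

*Step 1: choice of the link.* For a nonempty set $I$ of blocks, put

$$k_I=\sum_{b\in I}\mu_b,\qquad\zeta_I=\frac p{k_I}\sum_{b\in I}\mu_ba_b,\qquad V_I=\prod_{b\in I}R_b^{\,p\mu_b/k_I}.$$

Under (18), $V_I$ is multiplied by $e^{\zeta_I}$ in each slot. By (9) and (20), the $a_b$ and some $\eta>0$ can be chosen so that

$$\zeta_I+3\eta<\Lambda\big(\min\{E_0(p/k_I),3P/8\}\big)\quad\text{for all }I.$$

Apply Lemma 5 to the pairs $(p/k_I,\zeta_I+3\eta)$, with $m\ge p/\eta$.

Let $T_i=t_{i+1}-t_i$. Define $\mathcal F_i$ like $\mathcal H_i$, but with only the disturbances before $t_i$. By (15),

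$$\Pr(T_i>\delta\mid\mathcal F_i)\le\min\big\{1,\;CQ^{p/k_I}e^{-(\zeta_I+3\eta)\delta}\big\}.$$

Summing this tail bound gives

$$\mathbb E\big[e^{(\zeta_I+2\eta)T_i}\mid\mathcal F_i\big]\le C\,\big(Q^{p/k_I}\big)^{(\zeta_I+2\eta)/(\zeta_I+3\eta)},$$

with $C$ independent of $Q$. We can therefore fix $Q$ so large that

$$\mathbb E\big[e^{(\zeta_I+2\eta)T_i}\mid\mathcal F_i\big]\le\tfrac14Q^{p/k_I}\quad\text{for all }I.\tag{21}$$

*Step 2: a drift inequality.* Let $\nu\ge0$ be the least integer such that $\|y_b-\bar y_b\|\le2^\nu R_b$ for all $b$. A zoom-out lowers $\nu$ by one, and a refinement leaves it at zero.

Put $\eta_0=\min_b(e^{a_b}-\|A_b\|)$. Let $\nu^w_t\ge0$ be the least integer such that $\|w_t\|\le2^{\nu^w_t}\eta_0R_0$. Since all radii are at least $R_0$, one step of (18) raises $\nu$ by at most $\nu_t^w$.

Put $\Theta=(2Q)^p$. By the moment assumption, we can fix $R_0$ so large that $\mathbb E\,\Theta^{\nu_t^w}\le e^\eta$ for all $t$. Define

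$$W=\Theta^\nu\sum_I(NQ^p)^{|I|}V_I .$$

Let $W_i$ be its value at $t_i$ before Algorithm 2 acts, and let a superscript $+$ denote values just after it acts. Note that $W\ge(2^\nu\max_bR_b)^p\ge1$ and $\mathbb EW_1<\infty$.

The duration $T_i$ is determined by the first $i$ messages, the channel randomness and the codebooks. Given $\mathcal F_i$, it is thus independent of the disturbances from $t_i$ onward. By (21),

$$\mathbb E\big[e^{\eta T_i}W_{i+1}\mid\mathcal F_i\big]\le\tfrac14\,\Theta^{\nu^+}\sum_I(NQ^p)^{|I|}\,Q^{p/k_I}V_I^+.\tag{22}$$

After a zoom-out, $V_I^+=2^pV_I$, so the right side is at most $W_i/4$.

After a refinement of block $b$, there are three cases.

- If the new radius is $R_0$, all radii are at most $QR_0$, so $V_I^+\le(QR_0)^p$.
- Otherwise, if $b\in I$, then $V_I^+=Q^{-p/k_I}V_I$.
- Otherwise $V_I^+=V_I\le V_{I\cup\{b\}}$, because $V_I$ is a weighted geometric mean of $p$-th powers of radii and $R_b$ was the largest radius.

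In all cases,

$$V_I^+\le Q^{-p/k_I}V_I+\sum_{b'\notin I}V_{I\cup\{b'\}}+(QR_0)^p .$$

Substitute this into (22). The first terms contribute $W_i/4$. The second terms contribute at most $W_i/4$, since each set arises as $I\cup\{b'\}$ at most $N$ times. Hence, for either kind of packet,

$$\mathbb E\big[e^{\eta T_i}W_{i+1}\mid\mathcal F_i\big]\le\tfrac12W_i+C.\tag{23}$$

For $t\ge1$, put

$$\Sigma_t=\sum_i\mathbb E\big[W_ie^{-\eta(t-t_i)};\,t_i\le t\big].$$

This sum has finitely many nonzero terms, and each is finite. The $t_i$ are distinct integers, so (23) gives

$$\Sigma_t\le\mathbb EW_1+\tfrac12\Sigma_t+\frac C{1-e^{-\eta}}.$$

Thus $\sup_t\Sigma_t<\infty$.

*Step 3: the controller's error.* Fix $t\ge1$, and let $i$ be the first packet that is not settled at $t$. Then $\delta=t-t_i\ge0$, and the controller's recursion agrees with the scheduler's until just before the update at $t_i$. Let $\bar y$, $R$ and $\nu$ be the center, the largest radius and the overflow index at that moment. Put $a=\max_ba_b$.

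The controller applies at most $\delta/m+1$ further messages. Each of them at most doubles the radii and moves the center by at most the largest current radius. Therefore

$$\|\hat y_t-A^\delta\bar y\|\le(\delta+1)\,2^{\delta/m+1}e^{a\delta}R,\qquad \|y_t-A^\delta\bar y\|\le e^{a\delta}\Big(2^\nu R+\sum_{l=t_i}^{t-1}\|w_l\|\Big).$$

Some singleton $I$ has $\zeta_I=pa$. We use (15) for that set, recalling that (15) holds conditionally on all disturbances. On the event $t_i\le t$,

$$\mathbb E\big[\|y_t-\hat y_t\|^p;\ i\text{ is the first unsettled packet}\ \big|\ \mathcal F_i\big]\le CW_i(\delta+1)^p\,2^{p\delta/m}e^{-3\eta\delta}\le CW_ie^{-\eta\delta}.$$

Summing over $i$ gives $\mathbb E\|y_t-\hat y_t\|^p\le C\Sigma_t$, which is bounded.

Finally, (19) gives

$$x_{t+1}=(A+BF)x_t-BF(y_t-\hat y_t)+w_t .$$

Since $A+BF$ is stable, Minkowski's inequality proves (c). ∎

Taking $p=2$ gives the result announced in the Introduction.

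**Corollary 1.** Under the constraint (5), the system is exponentially mean square stabilizable if and only if (2) holds for $k=1,\dots,N$.

**Remark 2.** Condition (9) is also exact for a given $p>3$ whenever $E_0(p)\le3P/8$. This holds for all large enough $P$, since the choice $\tau=1+P$ in (6) shows that $E_0(p)=O(\ln P)$.

## IV. Moments of Order Higher than Three

Condition (20) came from the design of Algorithm 1. This section shows that no scheme can improve its constant.

The reason is as follows. When the total instability is close to capacity and $P$ is small, the channel output must look almost like pure noise. It then carries little evidence about information sent long ago. A later burst of noise can overturn that evidence, and (5) limits how strongly the encoder can resist.

### A. Stability Results

**Theorem 2.** Let $\epsilon=0$, and suppose that an admissible pair keeps $\mathbb E\|x_t\|^p$ bounded. Put $\Gamma=P/2-\ln|\det A|$. Then $\Gamma\ge0$ and

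$$p\ln|\lambda_1|\le\frac{3P}8+\frac23\Big(\Gamma+\sqrt{2P\Gamma}\Big).\tag{24}$$

*Proof.* Write $x_t=A^t(x_0-\hat x_t)$, where $\hat x_t=-\sum_{l<t}A^{-l-1}Bu_l$ is a function of the outputs before $t$. Each input is a function of $x_0$ and the earlier outputs. The joint density of $x_0$ and the outputs is positive, so (5) holds for Lebesgue almost every value of these variables.

Fix an integer $T$, and let $\psi$ be a unit right singular vector of $A^{3T}$ for its largest singular value. Under hypothesis 0 or 1, let $x_0$ be uniform on the unit ball centered at $2\psi$ or $-2\psi$, respectively. Denote the output densities by $q_0$ and $q_1$, and expectation under hypothesis 0 by $\mathbb E_0$. The Gaussian density of $x_0$ is bounded below on the ball of radius 3. Hence $\mathbb E\|x_t\|^p\le C$ under both hypotheses, uniformly in $t$ and $T$.

The test based on the sign of $\psi'\hat x_{3T}$ errs only if $\|x_{3T}\|\ge|\lambda_1|^{3T}$. For the first $3T$ outputs, Markov's inequality therefore gives

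$$\int\min\{q_0,q_1\}\le C|\lambda_1|^{-3pT}.\tag{25}$$

We bound the left side from below in two steps.

*Step 1: the first $2T$ outputs.* Call them $\mathbf r$, and let $\phi$ be the standard Gaussian density on $\mathbb R^{2T}$. A bounded $p$-th moment bounds the differential entropy of $x_{2T}$ from above. Under hypothesis 0, it follows that $I(x_0;\mathbf r)\ge2T\ln|\det A|-C$. Hence

$$0\le D(q_0\|\phi)=\tfrac12\,\mathbb E_0\sum_{t<2T}s_t^2-I(x_0;\mathbf r)\le2T\Gamma+C.\tag{26}$$

Since $T$ is arbitrary, $\Gamma\ge0$.

For fixed past outputs, let $\bar s_t$ be the average of $s_t$ over $x_0$ uniform on the ball of hypothesis 1. Then $\sum_{t<2T}\bar s_t^2\le2PT+\beta$. Put $\Xi=\sum_{t<2T}\bar s_tr_t$. Jensen's inequality gives

$$\ln\frac{\phi(\mathbf r)}{q_1(\mathbf r)}\le PT+\frac\beta2-\Xi .$$

Under $\phi$, the exponential martingale bound gives $\mathbb E\,e^{c|\Xi|}\le2e^{c^2(2PT+\beta)/2}$ for all $c>0$. By the Gibbs variational inequality,

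$$c\,\mathbb E_0|\Xi|\le D(q_0\|\phi)+\ln2+\tfrac12c^2(2PT+\beta).$$

Optimizing over $c$ and using (26), we get $\mathbb E_0|\Xi|\le2T\sqrt{2P\Gamma}+O(\sqrt T)$. Also, $\mathbb E_0\ln^+(q_0/\phi)\le D(q_0\|\phi)+1$.

Put $\Upsilon=\beta/2+|\Xi|+\ln^+(q_0/\phi)\ge0$. We have shown that

$$q_1(\mathbf r)\ge q_0(\mathbf r)\,e^{-PT-\Upsilon},\qquad\mathbb E_0\Upsilon\le2T\big(\Gamma+\sqrt{2P\Gamma}\big)+O(\sqrt T).\tag{27}$$

*Step 2: the last $T$ outputs.* Fix $\mathbf r$ and two initial states $x,x'$. Let $f_x,f_{x'}$ be the conditional densities of the last $T$ outputs. Let $s_t,s_t'$ be the corresponding inputs, evaluated on the same output path, and put $\delta_t=s_t'-s_t$. By (5), $\sum\delta_t^2\le4(PT+\beta)$ over these $T$ slots.

Let $f$ be the output density obtained by setting $r_t=\frac14s_t+\frac34s_t'+n_t'$, with independent standard Gaussian $n'_t$. Then

$$\ln\frac f{f_x}=\sum\Big(\frac9{32}\delta_t^2+\frac34\delta_tn_t'\Big),\qquad\ln\frac f{f_{x'}}=\sum\Big(\frac1{32}\delta_t^2-\frac14\delta_tn_t'\Big).$$

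Both $\ln(f/f_x)$ and $PT+\ln(f/f_{x'})$ are at most $\frac98(PT+\beta)+|\sum\delta_tn_t'|$. Under $f$, the last term has mean at most $2\sqrt{PT+\beta}$. By Jensen's inequality, uniformly for almost every $(\mathbf r,x,x')$,

$$\int\min\{f_x,\;e^{-PT}f_{x'}\}\ge\exp\Big(-\frac98PT-O(\sqrt T)\Big).\tag{28}$$

Now average $x$ and $x'$ over their posterior laws given $\mathbf r$ under hypotheses 0 and 1. The minimum of two averages is at least the average of the minimum. By (27), (28) and Jensen's inequality once more,

$$\int\min\{q_0,q_1\}\ge\exp\Big(-\frac98PT-2T\big(\Gamma+\sqrt{2P\Gamma}\big)-O(\sqrt T)\Big).$$

Comparing with (25) and letting $T\to\infty$ proves (24). ∎

**Corollary 2.** Let $p>3$ and $\epsilon=0$. For every small enough $P$, there is a controllable single-input system that satisfies (9), but for which no admissible pair keeps $\mathbb E\|x_t\|^p$ bounded.

*Proof.* Since $p/(2(1+p))>3/8$, for every small enough $P$ we can choose $a_1$ with

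$$\frac{3P}8+\frac23\Big(\frac{P^2}2+P^{3/2}\Big)<pa_1<\frac{pP}{2(1+p+P)}.$$

Put $H=(P-P^2)/2$. For small $P$, we have $a_1<H<\frac12\ln(1+P)$.

By Lemma 1, the numbers $c_k=\frac kpE_0(p/k)$ are nondecreasing in $k$, satisfy $c_1>a_1$, and exceed $H$ for all $k\ge k_0$, for some $k_0$. Split $H-a_1$ into distinct positive numbers $a_2>\dots>a_N$, each smaller than both $a_1$ and $(c_1-a_1)/k_0$. Take

$$A=\mathrm{diag}(e^{a_1},\dots,e^{a_N}),\qquad B=(1,\dots,1)'.$$

This pair is controllable. The partial sums $a_1+\dots+a_k$ are below $c_1$ for $k\le k_0$ and never exceed $H$. Hence (9) holds. However, $\Gamma=P^2/2$, so (24) fails. ∎

**Remark 3.** Theorem 1 and Corollary 2 together show that, for $p\ge1$, condition (9) characterizes $p$-stabilizability for all systems and all channel parameters if and only if $p\le3$. In the examples above, $p\ln|\lambda_1|/P$ can be made arbitrarily close to $3/8$ by taking $P$ small. The constant $3/8$ in (20) therefore cannot be replaced by a larger one.

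### B. An Example

Let $P=1$ and $p=2$. The table gives the bounds on $\sum_{i\le k}\ln|\lambda_i|$. The value $\epsilon=0.7$ is the one used in [5].

| | $k=1$ | $k=2$ | $k=3$ |
|---|---|---|---|
| $\epsilon=0$, bound (1) | 0.347 | 0.347 | 0.347 |
| $\epsilon=0$, hard constraint (2) | 0.157 | 0.220 | 0.252 |
| $\epsilon=0.7$, bound (1) | 0.081 | 0.092 | 0.096 |
| $\epsilon=0.7$, hard constraint (2) | 0.042 | 0.061 | 0.071 |

Even without dropouts, $|\det A|$ no longer decides stabilizability. For $\epsilon=0$, a system with eigenvalue moduli $(1.1,1.1)$ is mean square stabilizable. One with moduli $(1.2,1.005)$ is not, although its determinant is smaller.

By (8), for $\epsilon=0$ and $P\to0$, the $k$-th bound in (2) is asymptotic to $\frac k{k+2}\cdot\frac P2$. In this regime, $k$ modes of equal magnitude need $1+2/k$ times the power predicted by the Shannon capacity, however large the finite reserve is.

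## V. Conclusions

This paper determines when a vector LTI system can be exponentially stabilized in a moment of order $1\le p\le3$ over a lossy Gaussian feedback channel under the hard constraint (5). It also shows that the characterization does not extend to all systems and channels for any higher order.

Three questions remain open. The first is the exact region for $p>3$ at low signal-to-noise ratio. The second is the region for a prescribed reserve $\beta$. The third is the variant with $\epsilon>0$ in which the energy of dropped symbols is also charged.

## Appendix

Let $\phi_\tau$ denote the density of $\mathcal N(0,\tau)$. In the proofs of Lemmas 2 and 3, $\alpha=1/(1+\rho)$ and $\tau$ is the positive root of (7).

*Proof of Lemma 1.* The derivative in $\tau$ of the bracket in (6) has the sign of $(\tau-1)(\tau+\rho)-P\tau$. The minimizer is thus the positive root of (7), which lies in $(1,1+P)$.

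Put

$$k_\tau(\rho)=(1+\rho)\ln\Big(1+\frac{\tau-1}{1+\rho}\Big)-\ln\tau .$$

This function is nonnegative by the weighted AM–GM inequality, which gives the lower bound in (8). The choice $\tau=1$ gives the upper bound.

Since $k_\tau$ is concave in $\rho$ and $k_\tau(0)=0$, the quantity $P/(\tau+\rho)+k_\tau(\rho)/\rho$ is nonincreasing in $\rho$. So is its minimum over $\tau$, which is $2E_0(\rho)/\rho$.

As $\rho\to0$, the minimizer tends to $1+P$, and $k_\tau(\rho)/\rho\to\ln\tau+1/\tau-1$ uniformly on $[1,1+P]$. This gives the stated limit. ∎

*Proof of Lemma 2.* The argument is a continuous analogue of Arıkan's guessing inequality [16]. Suppose that $\mathbb E\|e^{\eta t}x_t\|^p$ is bounded for some $\eta\ge0$. Fix $k$ and $t\ge1$, and put $\rho=p/k$. Write $x_t=A^t(x_0-\hat x_t)$, where $\hat x_t$ is a function of the outputs and drops before $t$.

Use the right singular vectors of $e^{\eta t}A^t$ as coordinates. Let $\mathsf D$ be the diagonal matrix of its $k$ largest singular values, and put $V=\det\mathsf D$. Weyl's inequality gives

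$$V\ge\exp\Big(t\Big[k\eta+\sum_{i\le k}\ln|\lambda_i|\Big]\Big)\ge1,$$

and clearly $\ln V=O(t)$.

The density of $x_0$ is bounded below on the unit cube of these coordinates, uniformly in $t$. At the cost of a constant factor, we may take $x_0$ uniform on that cube. Let $\chi$ and $\hat\chi$ be the first $k$ coordinates of $x_0$ and $\hat x_t$. Then

$$\Omega:=1+\|\mathsf D(\chi-\hat\chi)\|^p\le1+\|e^{\eta t}x_t\|^p,$$

so $\mathbb E\,\Omega$ is bounded in $t$.

Condition on the drops and on the other coordinates of $x_0$. Put $\bar\gamma=\sum_{l<t}\gamma_l$. Let $f_\chi$ be the density of $r=(r_0,\dots,r_{t-1})$ given $\chi$. Let $q$ be the product density with a factor $\phi_\tau$ for each delivered slot and $\phi_1$ for each dropped slot. A Gaussian integration gives

$$\int\phi_1(y-s)^\alpha\phi_\tau(y)^{1-\alpha}dy=\exp\big(-\alpha E_0(\rho)-c_\rho(s^2-P)\big),\qquad c_\rho=\frac{\alpha\rho}{2(\tau+\rho)}.$$

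Integrating the outputs in reverse order shows that

$$f_\chi^\alpha\,q^{1-\alpha}\exp\Big(\alpha E_0(\rho)\bar\gamma+c_\rho\sum_{l<t}\gamma_l(s_l^2-P)\Big)$$

is a probability density in $r$. By (5) and Hölder's inequality,

$$e^{-\alpha E_0(\rho)\bar\gamma-c_\rho\beta}\le\iint f_\chi^\alpha q^{1-\alpha}\,dr\,d\chi\le\Big(\iint f_\chi\,\Omega\Big)^\alpha\Big(\iint q\,\Omega^{-k/p}\Big)^{1-\alpha}.$$

For fixed $r$, substitute $y=\mathsf D(\chi-\hat\chi)$. The integral of $\min\{1,\|y\|^{-k}\}$ over any subset of $\mathbb R^k$ of volume $V$ is at most $C(1+\ln V)$. The last double integral is therefore at most $Ct/V$. It follows that

$$\iint f_\chi\,\Omega\ge C^{-1}(V/t)^\rho\,e^{-E_0(\rho)\bar\gamma}.$$

Removing the conditioning gives $\mathbb E\,\Omega\ge C^{-1}(V/t)^\rho e^{-t\Lambda(E_0(\rho))}$. Letting $t\to\infty$, we obtain

$$k\eta+\sum_{i\le k}\ln|\lambda_i|\le\frac kp\,\Lambda\big(E_0(p/k)\big).$$

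Boundedness allows $\eta=0$, and exponential convergence allows some $\eta>0$. ∎

*Proof of Lemma 3.* Consider the first $c$ cells, continuing the transmission hypothetically if the packet has already ended. Let $f(y\mid\mathbf c)$ denote the likelihood of a word. Given the true words and the outputs, each other message is at least as likely as the true one independently, with a common probability $\pi$. Hence

$$\Pr(K>c)\le\mathbb E\min\{1,(M\pi)^L\}\le M^\rho\,\mathbb E\,\pi^\rho .$$

Bound $\pi$ by Markov's inequality, applied to the $\alpha$-th power of the likelihood ratio. Since $1-\alpha\rho=\alpha$ and the cells are independent,

$$\Pr(K>c)\le M^\rho\,\mathcal J_m^{\,c},\qquad\mathcal J_m=\int_{\mathbb R^m}\big(\mathbb E_{\mathbf c}\,f(y\mid\mathbf c)^\alpha\big)^{1+\rho}dy .$$

Put $P'=(1+\rho)(\tau-1)$. By (7), $P'/P=(1+\rho)\tau/(\tau+\rho)\ge1$, so $b:=\frac12(1/P-1/P')\ge0$.

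By the central limit theorem, the shell (10) has Gaussian probability bounded away from zero for large $m$. The density of a word is therefore at most

$$e^{O(\sqrt m)}\prod_{l=1}^m\phi_P(\mathbf c_l)\,e^{b(\mathbf c_l^2-P)}=e^{O(\sqrt m)}\prod_{l=1}^me^{-bP}\sqrt{P'/P}\;\phi_{P'}(\mathbf c_l).$$

Since $1+\alpha P'=\tau$, a Gaussian integration gives

$$\int\Big(\int\phi_{P'}(s)\,\phi_1(y-s)^\alpha ds\Big)^{1+\rho}dy=\tau^{-\rho/2}.$$

Equation (7) also gives $2(1+\rho)bP=\rho P/(\tau+\rho)$. Combining these facts,

$$\mathcal J_m\le e^{O(\sqrt m)}\Big[e^{-(1+\rho)bP}(P'/P)^{(1+\rho)/2}\,\tau^{-\rho/2}\Big]^m=e^{-mE_0(\rho)+O(\sqrt m)}.$$

For large $m$ we thus have $e^{\omega m}\mathcal J_m\le1/2$, and

$$\mathbb E\,e^{\omega Km}\le\sum_{c\ge0}e^{\omega m(c+1)}\Pr(K>c)\le2e^{\omega m}M^\rho.\qquad∎$$

## References

[1] J. H. Braslavsky, R. H. Middleton and J. S. Freudenberg, "Feedback stabilization over signal-to-noise ratio constrained channels," *IEEE Trans. Automat. Control*, vol. 52, no. 8, 2007.

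[2] J. S. Freudenberg, R. H. Middleton and V. Solo, "Stabilization and disturbance attenuation over a Gaussian communication channel," *IEEE Trans. Automat. Control*, vol. 55, no. 3, 2010.

[3] P. Minero, M. Franceschetti, S. Dey and G. N. Nair, "Data rate theorem for stabilization over time-varying feedback channels," *IEEE Trans. Automat. Control*, vol. 54, no. 2, 2009.

[4] L. Xu, L. Xie and N. Xiao, "Mean square capacity of power constrained fading channels with causal encoders and decoders," arXiv:1509.04784, 2015.

[5] L. Xu, Y. Mo and L. Xie, "Mean square stabilization of vector LTI systems over power constrained lossy channels," arXiv:1510.08999, 2015.

[6] V. Jog and V. Anantharam, "A geometric analysis of the AWGN channel with a $(\sigma,\rho)$-power constraint," *IEEE Trans. Inform. Theory*, vol. 62, no. 8, 2016.

[7] A. Sahai and S. Mitter, "The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link," Part I, *IEEE Trans. Inform. Theory*, vol. 52, no. 8, 2006; Part II, arXiv:cs/0610146.

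[8] A. Sahai, "Why do block length and delay behave differently if feedback is present?" *IEEE Trans. Inform. Theory*, vol. 54, no. 5, 2008.

[9] A. Sahai, "How to beat the sphere-packing bound with feedback," arXiv:cs/0610139, 2006.

[10] A. G. D'yachkov and M. S. Pinsker, "Optimum linear transmission through a memoryless Gaussian channel with full feedback," *Probl. Peredachi Inf.*, vol. 7, no. 2, 1971.

[11] J. P. M. Schalkwijk and T. Kailath, "A coding scheme for additive noise channels with feedback, I: No bandwidth constraint," *IEEE Trans. Inform. Theory*, vol. 12, no. 2, 1966.

[12] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

[13] B. Nakiboğlu, "The Augustin capacity and center," *Probl. Inf. Transm.*, vol. 55, no. 4, 2019.

[14] R. W. Brockett and D. Liberzon, "Quantized feedback stabilization of linear systems," *IEEE Trans. Automat. Control*, vol. 45, no. 7, 2000.

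[15] A. L. Stolyar and K. Ramanan, "Largest weighted delay first scheduling: Large deviations and optimality," *Ann. Appl. Probab.*, vol. 11, no. 1, 2001.

[16] E. Arıkan, "An inequality on guessing and its application to sequential decoding," *IEEE Trans. Inform. Theory*, vol. 42, no. 1, 1996.
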